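# Strongest word-equation invariants are computable for linear definitions in sequence-heap separation logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence-heap separation logic describes the contents of data structures by word equations. Its decision procedures check an assertion that the user supplies. We show how to compute the best assertion for *linear* inductive definitions, whose rules concatenate, reverse and discard sequence parameters but never duplicate, split or test them. For any predicate so defined, we compute a positive quantifier-free combination of word equations that holds for the predicate and entails every other such formula that holds. No bound is placed on the size of these formulas, and they may mention reversal and length. This gives strongest invariants on list contents for single-pass list programs. We also prove that the strongest formula is not computable if disjunction is forbidden, if rules may remove an item from a sequence, or if rules may test two sequences for disequality.

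## I. Introduction

Proofs of functional correctness in separation logic need assertions about what a data structure stores. Reynolds [1] writes the contents of a list as a sequence. Cao, Zhang, Jin, Cao and Wang [2] develop this notation into sequence-heap separation logic (SeqSL), where even a single cell may hold a sequence. They reduce satisfiability in its propositional fragment to word equations.

Both papers use the loop invariant of in-place list reversal, in which $\dagger$ reverses a sequence:

$$\exists\alpha\exists\beta.\ \bigl(\mathtt{ls}(x,\mathbf{nil};\alpha)*\mathtt{ls}(y,\mathbf{nil};\beta)\bigr)\wedge \alpha_0^\dagger==\alpha^\dagger\circ\beta. \tag{1}$$

Shape analysis can supply the spatial conjunct. The word equation says what the program computes, and a decision procedure helps only after someone has found it. The same holds for lemmas about the sequence parameters of inductive predicates.

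In this paper we **compute the strongest such assertion**. The input is a system of inductive definitions, or a program written as one. It must be *linear*: each sequence parameter of a premise is used at most once in the conclusion, and only individual values are tested. Recursion may be mutual and branching, and the heap may have any shape. The output is built from word equations by $\wedge$ and $\vee$, together with tests on program variables. It entails every valid assertion of that form, so no template is needed.

We also **locate limits of this result**. Without disjunction, the strongest assertion is not computable even for two nonrecursive rules. It is not computable either when rules may remove the first item of a sequence or test sequences for disequality. We do not settle the case of rules that duplicate sequences.

Section II collects background. Section III introduces linear definitions with examples. Section IV proves the main theorem and its consequences for programs. Section V proves the negative results, and Section VI lists open questions.

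**Related work.** For numerical programs, Karr [3] computes all affine invariants. Hrushovski, Ouaknine, Pouly and Worrell [4], building on [5], compute all polynomial invariants of affine programs, and [6] extends this to one-counter control. We borrow from this line the use of dimension to stop a growing approximation, and the use of reset counters for negative results. Knowing all polynomial invariants of a matrix encoding would not by itself solve our problem. One would still have to find which products of the matrices coincide, and Theorem V.1(a) shows that this is undecidable in general.

For free terms, two-variable equalities are inferred interprocedurally in [7]. Bianchini and Puppis [8] compute equational invariants of copyless, non-erasing transducers over free terms. They use most general unifiers, which word equations lack.

For sequences, the exact algorithms we know of check a *given* property. Alur and Černý [9] treat single-pass list programs, and Seidl, Maneth and Kemper [10] decide equivalence of tree-to-string transducers. The abstract domains of [11], [12] infer properties of lists and strings but do not aim at all valid word equations.

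A strongest invariant exists by the compactness argument of Albert and Lawrence [13] and Guba [14], which is not effective. Effective versions such as [15] start from a description of a set of equations, whereas we start from a set of solutions. Word equations with length constraints are undecidable [16]. Our assertions can still mention lengths, because the algorithm calls no solver.

**TABLE I. Computability of the strongest invariant**

| Rules | Assertions | Result |
|---|---|---|
| affine programs | polynomial equations | computable [4] |
| linear | word equations with $\wedge,\vee$ | **computable** (Theorem IV.1) |
| linear, nonrecursive | word equations with $\wedge$ only | not computable (Theorem V.1) |
| linear, plus removal of an item | word equations with $\wedge,\vee$ | not computable (Theorem V.1) |
| linear, plus sequence disequality tests | word equations with $\wedge,\vee$ | not computable (Theorem V.1) |

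## II. Preliminaries

### A. Sequence-heap separation logic

The set of values, also called *letters*, is $D=\mathbb N\cup\{\mathbf{nil},\#\}$. A heap is a finite partial map from $\mathbb N$ to $D^*$. Program variables $x,y,\dots$ range over $D$, and sequence variables $\alpha,\beta,\dots$ range over $D^*$. An *individual term* $e$ is a program variable or a constant from $D$. Sequence terms are

$$t::=\varepsilon\mid e\mid\alpha\mid t\circ t\mid t^\dagger\mid\langle t\rangle .$$

Here $\langle w\rangle=\#^{|w|}$, so $\langle t\rangle==\langle t'\rangle$ states that two lengths agree. As in [2], $\mathbf{emp}$ describes the empty heap, $e\mapsto t$ describes one cell at address $e$ with contents $t$, and $*$ splits the heap into disjoint parts.

### B. Word equations and matrices

Fix a finite set $\Sigma\subset D$ containing $\mathbf{nil}$ and $\#$. An *equational formula* is built by finite, possibly empty, conjunctions and disjunctions from equations $U==V$ with $U,V\in(\Sigma\cup\{\alpha_1,\dots,\alpha_n\})^*$.

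We use a standard polynomial encoding of words (see [14], [17]). Let $K=\mathbb Q(X)$. Let $R$ be the polynomial ring over $K$ with one indeterminate $\hat a$ for each letter $a\notin\Sigma$. For $a\in\Sigma$ let the $\hat a$ be distinct rationals, with $\widehat{\mathbf{nil}}=0$. Define a morphism $M:D^*\to GL_2(R)$ by

$$M(a)=\begin{pmatrix}X&\hat a\\0&1\end{pmatrix}.$$

The top row of $M(a_0\cdots a_{\ell-1})$ is $(X^\ell,\sum_i\hat a_iX^i)$, so $M$ is injective.

For a tuple $\bar w\in(D^*)^n$, let $v(\bar w)\in R^{2n}$ list the top rows of the $M(w_i)$. For a set $S$ of tuples, put

$$I(S)=\{f\in K[Y_1,\dots,Y_{2n}]: f(v(\bar w))=0\text{ for all }\bar w\in S\}.$$

We say that $S$ *covers* $S'$ if $I(S)\subseteq I(S')$. An equation holds at $\bar w$ exactly when two polynomials over $K$ vanish at $v(\bar w)$. Taking unions for $\wedge$ and products for $\vee$ gives such a finite set of polynomials for every equational formula. Hence, if $S$ covers $S'$, every equational formula true on $S$ is true on $S'$.

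A *power family* $F$ is a tuple whose components are products of words and of powers $z^{k_i}$, where $z\in D^+$ and $k_1,\dots,k_r$ range over $\mathbb N$. An exponent may occur several times. We also write $F$ for its set of values.

If $M(z)$ has top row $(X^{|z|},p)$ and $\xi=X^k$, then $M(z^k)$ has top row

$$\Bigl(\xi^{|z|},\ p\,\frac{\xi^{|z|}-1}{X^{|z|}-1}\Bigr). \tag{2}$$

Thus $v(F(\bar k))=G_F(X^{k_1},\dots,X^{k_r})$ for a tuple $G_F$ of polynomials in $R[\xi_1,\dots,\xi_r]$. These have degree at most one in the letter indeterminates. Let $\dim F\le 2n$ be the rank of the Jacobian of $G_F$ with respect to the letter indeterminates and the $\xi_i$.

**Lemma II.1.** Let $F$ and $F'$ be power families.

1. $I(F)=\{f:f(G_F)=0\}$. This ideal is unchanged if each exponent is restricted to an infinite set.
2. If a disjunction of equations holds on $F$, then one of them holds on $F$.
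3. If $F$ covers $F'$, then $\dim F\ge\dim F'$, and equality implies $I(F)=I(F')$.

*Proof.* A polynomial over a domain that vanishes on a product of infinite sets is zero. This gives (1), and shows that $I(F)$ is prime, which gives (2). By the Jacobian criterion in characteristic zero, $\dim F$ is the transcendence degree of $K[\bar Y]/I(F)$ over $K$. A strictly larger prime ideal has a quotient of strictly smaller transcendence degree, which gives (3). ∎

### C. Multiple context-free grammars

A multiple context-free grammar (MCFG) has finitely many rules $P(t_1,\dots,t_n)\Leftarrow P_1(\bar\alpha_1),\dots,P_r(\bar\alpha_r)$. The variables in the premises are pairwise distinct. The $t_i$ are words over these variables and a finite alphabet, and no variable occurs twice in $t_1\cdots t_n$. The language is the set derived for a distinguished unary predicate.

**Fact II.1** ([18]). The languages of MCFGs include the regular languages. They are effectively closed under concatenation, star, inverse morphisms and intersection with regular languages.

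**Fact II.2** (Ho [19]; Gebhardt, Meunier and Salvati [20]). Let $O_r$ consist of the words over $a_1,\bar a_1,\dots,a_r,\bar a_r$ in which each $a_i$ occurs as often as $\bar a_i$. An MCFG for $O_r$ can be constructed from $r$.

## III. Linear definitions in sequence-heap separation logic

### A. Definition of linear systems

**Definition III.1 (Linear system).** A *system* is a finite set of rules

$$P(\bar e;\bar t)\ \Leftarrow\ \theta\wedge\bigl(e_1\mapsto s_1*\dots*e_l\mapsto s_l*P_1(\bar e_1;\bar\alpha_1)*\dots*P_r(\bar e_r;\bar\alpha_r)\bigr).$$

The arguments before the semicolon are individual terms. The *guard* $\theta$ is a conjunction of equalities and disequalities between individual terms. The $\bar t$ and $s_i$ are sequence terms without $\langle\cdot\rangle$. All variables are universally quantified over the rule, and the predicates have the least interpretation closed under the rules.

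The system is *linear* if, in each rule, $\bar\alpha_1,\dots,\bar\alpha_r$ together list pairwise distinct variables, and no sequence variable occurs twice in $\bar t$.

Linearity does not restrict program variables or the cell contents $s_i$. We write $\mathrm{Rel}(P)$ for the set of parameter tuples for which some heap satisfies $P$.

**Definition III.2 (Assertion).** Let $\Omega\subseteq\{\dagger,\langle\cdot\rangle\}$. The *$\Omega$-assertions* are

$$\pi::=e=e\mid e\ne e\mid t==t\mid\pi\wedge\pi\mid\pi\vee\pi,$$

where the terms use concatenation, arbitrary constants and the operations in $\Omega$. An $\Omega$-assertion in the parameters of $P$ is *strongest for $P$* if it holds on $\mathrm{Rel}(P)$ and entails every $\Omega$-assertion in those parameters that does.

### B. Expressiveness of linear systems

**Lists.** Segments with contents are defined by

$$\mathtt{ls}(x,x;\varepsilon)\Leftarrow\mathbf{emp},\qquad \mathtt{ls}(x,z;u\circ\alpha)\Leftarrow x\mapsto y\circ u*\mathtt{ls}(y,z;\alpha).$$

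**Multilevel structures.** In the two-tier storage of [2], an index cell lists the addresses of blocks. A file with contents $\gamma$ is defined by

$$\begin{aligned}
\mathtt{blocks}(;\varepsilon,\varepsilon)&\Leftarrow\mathbf{emp},\\
\mathtt{blocks}(;y\circ\alpha,\beta\circ\gamma)&\Leftarrow y\mapsto\#\circ\beta*\mathtt{blocks}(;\alpha,\gamma),\\
\mathtt{file}(x;\gamma)&\Leftarrow x\mapsto\alpha\circ\#*\mathtt{blocks}(;\alpha,\gamma).
\end{aligned}$$

Allowing $\mathtt{file}(y;\beta)$ as an alternative to a block gives trees of unbounded depth and branching.

**Loops.** The states of the reversal loop are generated by

$$\begin{aligned}
\mathtt{rev}(;\varepsilon,\varepsilon)&\Leftarrow\mathbf{emp},&\mathtt{rev}(;\gamma\circ x,x\circ\beta)&\Leftarrow\mathtt{rev}(;\gamma,\beta),\\
\mathtt{two}(;\varepsilon,\varepsilon)&\Leftarrow\mathbf{emp},&\mathtt{two}(;x\circ\alpha,x\circ\alpha')&\Leftarrow\mathtt{two}(;\alpha,\alpha'),
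\end{aligned}$$

$$\mathtt{inv}(;\gamma\circ\alpha',\alpha,\beta)\Leftarrow\mathtt{rev}(;\gamma,\beta)*\mathtt{two}(;\alpha,\alpha').$$

Here $\gamma$ is the input read so far, and $\mathtt{two}$ supplies the unread part. The equation in (1) defines $\mathrm{Rel}(\mathtt{inv})$ exactly, so it is the strongest $\{\dagger\}$-assertion for $\mathtt{inv}(;\alpha_0,\alpha,\beta)$.

**Single-pass programs.** The following class is modelled on [9]. A *list program* is a finite flow graph with pointer variables and data variables. Cells have fields `next` and `data`. A command may:

- copy a variable or a constant, the only pointer constant being $\mathbf{nil}$;
- choose an arbitrary data value;
- allocate a cell with both fields $\mathbf{nil}$;
- read or write a field, blocking if it dereferences $\mathbf{nil}$;
- test two pointers, or two data values, for equality or disequality.

The initial heap is $\mathtt{ls}(p_1,\mathbf{nil};\gamma_1)*\dots*\mathtt{ls}(p_r,\mathbf{nil};\gamma_r)$ with arbitrary inputs $\gamma_i$, and all other variables start at $\mathbf{nil}$. The program is *single-pass* if every read of a `next` field returns $\mathbf{nil}$, the current value of a pointer variable, or an input cell to which no variable has yet pointed.

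A *cut cell* is a cell pointed to by a pointer variable or by two reachable cells. The reachable heap consists of the cut cells and of list segments, each leading from a cut cell to the next one or to $\mathbf{nil}$. Forgetting addresses, data and segment lengths leaves the *shape* of the state. A program has finitely many shapes [21].

## IV. Computable invariants

**Theorem IV.1 (Strongest assertion).** There is an algorithm that, given a linear system, a predicate $P$ and a set $\Omega\subseteq\{\dagger,\langle\cdot\rangle\}$, computes a strongest $\Omega$-assertion for $P$.

The obvious approaches fail for two reasons.

- Iterating the rules need not terminate, since each round may add a disjunct.
- Enumerating the valid assertions eventually produces a strongest one, but gives no sign that it has done so.

The proof has three steps:

1. remove the heap, the guards and the extra operations;
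2. replace the generated relation by finitely many power families;
3. compute a finite basis for the equations of a power family.

### A. Removing the heap

A *grammar* is a linear system without cells, guards or $\dagger$, in which every sequence variable in the head of a rule occurs in a premise. It may still have program variables.

**Lemma IV.1.** To prove Theorem IV.1, it suffices to compute a strongest equational formula true on $\mathrm{Rel}(Q)$, where $Q$ is a predicate without program parameters in a grammar with constants in $\Sigma$.

The proof adapts the satisfiability procedure of Brotherston et al. [22] and is given in the Appendix.

Fix such a grammar and predicate. We assume that all predicates have the same number $n\ge1$ of sequence parameters. This is arranged by adding empty parameters and substituting $\varepsilon$ for them in the final formula.

### B. Finitely many power families suffice

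A *derivation* is a finite tree of rule instances whose program variables have been given values, consistently between each node and its children. Its *height* is the number of nodes on a longest branch. The *state* of a node is its predicate together with the values of its program parameters.

A *context* is a derivation with one subderivation cut off, leaving a hole. It maps the tuple at the hole to the tuple at the root. This map is given by $n$ words over $D\cup\{\alpha_1,\dots,\alpha_n\}$ in which each variable occurs at most once overall. Erasing the letters from these words gives the *skeleton* of the context. There are finitely many skeletons. We write $cc'$ for $c$ applied after $c'$, and skeletons compose in the same way.

A *loop* is a nonempty context with the same state at its root and its hole, and with an idempotent skeleton.

**Lemma IV.2.**

1. For a loop $c$ there are words $a_i,b_i$ such that $c^{k+1}(\bar u)_i=a_i^k\,c(\bar u)_i\,b_i^k$ for all $\bar u$ and all $k\ge0$.
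2. Let $g=cwc'$ and $g'=cw'c'$. Here $c,c'$ are loops and $w,w'$ are possibly empty products of loops, all with the same state and skeleton. For each $\bar u$, one tuple of polynomials in $X^k,X^l$ over $R$ gives $v(g^kg'^{\,l}(\bar u))$ for all $k,l\ge0$ with $k+l\ge1$.

*Proof.* Let $\kappa=(\kappa_1,\dots,\kappa_n)$ be the skeleton. Call $i$ *dead* if $\kappa_i=\varepsilon$, and *live* otherwise. Idempotence says that substituting $\kappa_j$ for each $\alpha_j$ in $\kappa_i$ returns $\kappa_i$. Different $\kappa_j$ share no variable. So for live $i$, the variable $\alpha_i$ occurs in $\kappa_i$, and every other variable in $\kappa_i$ has a dead index.

A loop with skeleton $\kappa$ therefore sets each dead component to a constant word. It surrounds each live component by words that depend only on the dead components of its input. After one application those components are constant, which proves (1).

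For (2), the dead components of every output are the constants of $c$. Fix a live $i$ and put $y=c'(\bar u)_i$. The dead components of $c'(\bar u)$ are constant, so

$$g(\bar u)_i=ayb,\qquad g'(\bar u)_i=a'yb'$$

for words $a,b,a',b'$ independent of $\bar u$. On inputs whose dead components are the constants of $c$, the loop $c'$ surrounds component $i$ by fixed words $p$ and $q$. Hence, whenever $k+l\ge1$, the following holds in the free group:

$$g^kg'^{\,l}(\bar u)_i=(ap)^k(a'p)^l\,p^{-1}yq^{-1}\,(qb')^l(qb)^k.$$

Apply $M$ and equation (2). ∎

We now fix some constants. Let $\Delta$ consist of $\Sigma$ and $2n$ further letters, and let

$$m=\bigl((2n+1)4^n\bigr)^{2n}.$$

Choose $N$ so that every context with values in $\Delta$, and with $N$ nodes on the path to its hole, has a factor $c\,w_1\cdots w_m\,c'$ made of $m+2$ loops with the same state and skeleton. Such an $N$ is computable by Ramsey's theorem. Colour each pair of positions on the path by their two states and the skeleton between them, and take $m+3$ positions all of whose pairs have one colour. Finally, put $H=(4nN+1)(N+1)$.

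A *scheme* is a derivation of $Q$, with values anywhere in $D$, in which some pairwise disjoint loops of height at most $2N$ are marked. Repeating the $j$-th marked loop $k_j+1$ times gives, by Lemma IV.2(1), a power family contained in $\mathrm{Rel}(Q)$. We identify the scheme with this family.

**Lemma IV.3.** A scheme of height at least $H$ with at most $2n$ marks contains a context that avoids the marked loops, has height at most $2N$, and has $N$ nodes on the path to its hole.

*Proof.* Suppose some subtree avoiding the marks has height greater than $N$. Take one of height exactly $N+1$ and cut off the leaf of a longest branch.

Otherwise, take a longest branch of the scheme. Call a node on it *bad* if it, or a subtree hanging from it off the branch, meets a marked loop. Each marked loop is connected and has height at most $2N$, so it accounts for at most $2N$ bad nodes. There are thus at most $4nN$ bad nodes, and the branch has $N+1$ consecutive nodes that are not bad. Take the first $N$ of them with their side subtrees, which have height at most $N$. ∎

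**Proposition IV.1.** Every tuple in $\mathrm{Rel}(Q)$ is covered by a scheme with values in $\Delta$ and height less than $H$.

*Proof.* Fix the tuple. Any unmarked derivation of it is a scheme that covers it. Let $d\le2n$ be the largest dimension of a scheme that covers it, and call the covering schemes of dimension $d$ *optimal*.

*Few marks and few letters.* Take an optimal scheme with polynomial map $G$, and a nonzero $d\times d$ minor $J$ of the Jacobian of $G$. For $d=0$, take $J=1$. The minor differentiates with respect to $d$ indeterminates, which we call *selected*.

For each mark whose $\xi_j$ is not selected, fix a value of $k_j$ that keeps $J$ nonzero. Unroll that loop and remove its mark. At most $d$ marks remain.

If $s$ selected indeterminates are letters, then $J$ has degree at most $d-s$ in the letters. Keep the selected letters and those of one monomial of $J$, and replace all other letters outside $\Sigma$ by $\mathbf{nil}$. The result is still a scheme, because a grammar has no guards. The minor stays nonzero, because $\widehat{\mathbf{nil}}=0$ and the chosen monomial survives.

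The new polynomial map is a specialization of $G$. So the new scheme is covered by the old one, and it has dimension at least $d$. By Lemma II.1(3) their ideals agree. Renaming letters outside $\Sigma$ does not change the ideal. Hence some optimal scheme has values in $\Delta$ and at most $2n$ marks.

Let $\sigma$ be such a scheme with the fewest nodes, and suppose that its height is at least $H$. By Lemma IV.3 and the choice of $N$, it has a factor

$$g=c\,w_1\cdots w_m\,c'$$

of height at most $2N$ that avoids the marks and consists of loops with the same state and skeleton.

*A deletion that does not lower the dimension.* Let $J$ be a nonzero $d\times d$ minor for $\sigma$, using the derivatives $\partial_1,\dots,\partial_d$. For $Z\subseteq\{1,\dots,m\}$, obtain $\sigma_Z$ by deleting the $w_i$ with $i\notin Z$. Let $J_Z$ be the corresponding minor for $\sigma_Z$.

Represent a tuple $\bar u$ by the $4^n$ entries of $M(u_1)\otimes\dots\otimes M(u_n)$. These include the entries of $v(\bar u)$. A context acts linearly on this vector, since it uses each component at most once and an unused component contributes its matrix entry $1$. Hence

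$$G_{\sigma_Z}=A\Bigl(\prod_{i\in Z}A_i\Bigr)b,$$

where the product is in increasing order, and the matrices $A,A_i$ and the vector $b$ over $R[\bar\xi]$ do not depend on $Z$.

By the Leibniz rule, each of these matrices also acts linearly on vectors of the form $(u,\partial_1u,\dots,\partial_du)$. The minor is a form of degree $d$ in such a vector, so it is a linear function of its $d$-th tensor power. Therefore

$$J_Z=\lambda\Bigl(\prod_{i\in Z}B_i\Bigr)\mu,$$

where $\lambda,B_i,\mu$ do not depend on $Z$, and the $B_i$ are square matrices of size $((d+1)4^n)^d\le m$.

The $m+1$ vectors $\mu_j=B_{j+1}\cdots B_m\mu$, for $0\le j\le m$, are linearly dependent over the fraction field. So some $\mu_j$ is a combination of later ones. Since $\lambda B_1\cdots B_j\mu_j=J\ne0$, we have $\lambda B_1\cdots B_j\mu_{j'}\ne0$ for some $j'>j$. Thus $J_Z\ne0$ for a proper subset $Z$, and $\dim\sigma_Z\ge d$.

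*The deletion preserves the ideal.* Let $g'=c(\prod_{i\in Z}w_i)c'$. Both $g$ and $g'$ are loops of height at most $2N$. Form a scheme $\sigma^+$ from $\sigma$ by replacing $g$ with $gg'$ and marking both factors.

Take $f\in I(\sigma^+)$ and fix the exponents of the old marks. Consider the derivation with $g^kg'^{\,l}$ in this place. By Lemma IV.2(2), the value of $f$ on its result is one polynomial in $X^k,X^l$ for all $k+l\ge1$. This polynomial vanishes for all $k,l\ge1$, so it is zero. In particular it vanishes at $(k,l)=(1,0)$ and $(0,1)$. Hence $\sigma^+$ covers both $\sigma$ and $\sigma_Z$.

By maximality of $d$ and Lemma II.1(3), $I(\sigma^+)=I(\sigma)$. So $\sigma$ covers $\sigma_Z$, and the same lemma gives $I(\sigma_Z)=I(\sigma)$. Then $\sigma_Z$ is optimal, has values in $\Delta$ and at most $2n$ marks, and has fewer nodes than $\sigma$. This is a contradiction. ∎

### C. The equations of a power family

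Let $F$ be a power family with exponents $k_1,\dots,k_r$, where we may assume $r\ge1$. Let $L\ge1$ be a common multiple of the lengths of the words $z$ raised to powers.

Replacing each $k_i$ by $L(k_i+1)$ does not change $I(F)$. With $y=z^{L/|z|}$ we have $z^{L(k_i+1)}=(y\,y^{k_i})^{|z|}$. So we may assume that every power is some $y^{k_i}$ with $|y|=L$, immediately preceded by its own literal copy of $y$.

If a component $\alpha_i$ is always empty, we record the equation $\alpha_i==\varepsilon$ and drop it. Let $\Gamma$ consist of the remaining variables and the constants in $\Sigma$.

For $U\in\Gamma^*$, the *base word* $b(U)=a_1\cdots a_\ell$ is the value of $U$ at $\bar k=0$. Each symbol of $\Gamma$ has a nonempty base word. A position of the base word has a *weight* in $\mathbb N^r$, which is the $i$-th unit vector if a power $y^{k_i}$ follows it and is zero otherwise.

Position $j$ is a *break* if $j\le L$ or $a_j\ne a_{j-L}$. A *run* extends from a break to just before the next break, or to the end of the word. Its weight is the sum of the weights of its positions.

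**Lemma IV.4.** The equation $U==V$ holds on $F$ if and only if $b(U)=b(V)$ and corresponding runs have equal weights.

*Proof.* Breaks and runs make sense in every word. A word is determined by the list of the first letters and lengths of its runs, since $a_j=a_{j-L}$ at every other position.

Suppose we insert, after a position $j\ge L$, a copy of the $L$ letters ending at $j$. No inserted position is a break. Every old position after $j$ still sees the same letter $L$ places to its left. So the run containing $j$ grows by $L$, and the list is otherwise unchanged.

The value of $U$ at $\bar k$ arises from $b(U)$ by such insertions. It therefore has the runs of $b(U)$, with a run of weight $\omega$ lengthened by $L\,\omega\cdot\bar k$. Comparing these lists for $U$ and $V$, for all $\bar k$, proves the lemma. ∎

**Example IV.1.** Let $L=1$, $\alpha=\#\,\#^{k_1}$ and $\beta=\#\,\#^{k_2}$. The equation $\alpha^i\beta^j==\beta^j\alpha^i$ holds for all $i,j\ge1$, since each side is one run of weight $(i,j)$. The sides of $\alpha\circ\mathbf{nil}\circ\beta==\beta\circ\mathbf{nil}\circ\alpha$ also have equal base words. This equation fails, since the first runs have weights $(1,0)$ and $(0,1)$.

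**Proposition IV.2.** From a power family $F$ one can compute a finite conjunction $E_F$ of equations that holds on $F$ and entails every equational formula true on $F$.

*Proof.* By conjunctive normal form and Lemma II.1(2), it is enough to entail every equation true on $F$.

*The true equations are generated by an MCFG.* Spell each $\gamma\in\Gamma$ as $(\gamma,1)\cdots(\gamma,|b(\gamma)|)$. Encode an equation with $b(U)=b(V)$ by writing the spellings of $U$ and $V$ on two parallel tracks and inserting a symbol $\diamond$ before each break. These encodings form a regular language $W_0$, because an automaton can remember the last $L$ letters. Two morphisms $\varphi_1,\varphi_2$ recover $U$ and $V$ from the encoding.

Define a morphism $\eta$ that fixes $\diamond$. On a two-track symbol, it emits $a_i$ if the upper weight is the $i$-th unit vector, and then $\bar a_j$ if the lower weight is the $j$-th. A zero weight emits nothing. By Lemma IV.4, the true equations are encoded by

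$$W=W_0\cap\eta^{-1}\bigl((\diamond\,O_r)^*\bigr).$$

By Facts II.1 and II.2 we can compute an MCFG for $W$. Suppose it has $p$ predicates, each of arity at most $q$.

*Short derivations suffice.* Let $E_F$ consist of the recorded equations $\alpha_i==\varepsilon$ and all equations $\varphi_1(u)==\varphi_2(u)$ such that $u\in W$ has a derivation of height at most $p\cdot16^q$. Suppose an assignment $s$ satisfies $E_F$. We apply the span argument for weighted automata [23].

Let $\rho(u)$ be the block-diagonal matrix with blocks $M(s(\varphi_1(u)))$ and $M(s(\varphi_2(u)))$. Represent a derived tuple $\bar u$ by $\bigotimes_i\rho(u_i)$. Each rule uses a variable at most once and $\rho$ has a constant entry $1$, so each rule acts multilinearly on the tensors of its premises.

For each predicate, consider the span of the tensors derived with height at most $j$, over the fraction field of $R$. These spans increase with $j$, and those for $j$ determine those for $j+1$. Their total dimension is at most $p\cdot16^q$, so they are constant from $j=p\cdot16^q$ onwards.

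Equality of the two blocks of $\rho(u)$ is a linear condition. It holds for the short derivations, hence for every $u\in W$. As $M$ is injective, $s$ satisfies every equation true on $F$. ∎

*Proof of Theorem IV.1.* List the finitely many schemes $\sigma$ with values in $\Delta$ and height less than $H$, and put $E=\bigvee_\sigma E_\sigma$. By Proposition IV.1, $E$ holds on $\mathrm{Rel}(Q)$. An equational formula true on $\mathrm{Rel}(Q)$ is true on each $\sigma$, so by Proposition IV.2 it is entailed by each $E_\sigma$. Thus $E$ is strongest, and Lemma IV.1 completes the proof. ∎

### D. Consequences for programs

A system without cells is a set of Horn clauses. A family of assertions, one per predicate, is *inductive* if in every rule the guard and the assertions of the premises entail the assertion of the head.

**Corollary IV.1.** Consider a linear system without cells, and let $\Omega$ contain $\dagger$ if the rules use it.

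1. The strongest $\Omega$-assertions $\pi_P$ form an inductive family.
2. Suppose $\Omega\subseteq\{\dagger\}$. Let $\psi$ be any Boolean combination of equations without $\langle\cdot\rangle$ in the parameters of $P$. It is decidable whether some inductive family of $\Omega$-assertions entails $\psi$ at $P$.

*Proof.* (1) Fix a rule with head predicate $P$. Fix values satisfying the guard for all its variables other than the $\bar\alpha_j$. The head satisfies $\pi_P$ when all premises lie in their relations. We weaken this hypothesis one premise at a time.

Fix the other premises, and let $\bar a$ be the values of the program arguments of the premise $P_j$. The statement "the program parameters differ from $\bar a$, or the head satisfies $\pi_P$" is an $\Omega$-assertion in the parameters of $P_j$. It holds on $\mathrm{Rel}(P_j)$, so $\pi_{P_j}$ entails it. Thus it is enough that this premise satisfy $\pi_{P_j}$.

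(2) Every inductive family holds on the relations. By (1), a suitable family therefore exists exactly when $\pi_P\wedge\neg\psi$ is unsatisfiable.

A solution of this formula can be moved to a finite alphabet of known size. Keep the constants, the values of the program variables, and two mismatching letters for each false equation whose sides have equal length. Send all other letters to $\mathbf{nil}$. This preserves the truth value of every atom.

The existential theory of finitely generated free monoids with involution and regular constraints is decidable [24]. We use reversal as the involution, and constraints to make program variables single letters. ∎

In contrast, whether $\psi$ itself holds on $\mathrm{Rel}(P)$ is undecidable. Linear rules generate the pairs of words of a Post correspondence instance, and $\psi$ can say that the two words differ.

**Corollary IV.2.** Let a single-pass list program, a location and a shape be given. Consider $\Omega$-assertions on the inputs, the data variables, and the data in the cut cells and segments. One can compute the strongest such assertion that holds in all reachable states with that location and shape.

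The Appendix translates the program into a linear system.

## V. Noncomputable invariants

In this section $\Omega=\varnothing$ and predicates have only sequence parameters. Each formula requested below exists, by Hilbert's basis theorem applied to the encoding $M$.

**Theorem V.1.** No algorithm solves any of the following problems.

- **(a)** Compute a strongest *conjunction of equations* for a predicate defined by two nonrecursive linear rules.
- **(b)** Compute a strongest assertion when linear rules may also have premise arguments of the form $\#\circ\alpha$.
- **(c)** Compute a strongest assertion when linear rules may also have guards $\neg(\alpha==\beta)$.

We use two undecidable problems. The first asks whether a finite subset of $\{0,1\}^*\times\{0,1\}^*$ is a code, meaning that distinct sequences of its elements have distinct products [25]. The second asks whether a *reset counter machine* has finitely many reachable configurations [26]. Such a machine has finite nondeterministic control, and can increment a counter, reset it to zero, or decrement it when it is positive.

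*Proof.* (a) Let the pairs be $(u_i,v_i)$ for $1\le i\le n$. Write the words with program variables $x,y$ in place of $0,1$, and take the rules

$$P(;u_1,\dots,u_n)\Leftarrow\mathbf{emp},\qquad P(;v_1,\dots,v_n)\Leftarrow\mathbf{emp}.$$

Consider an equation true on $\mathrm{Rel}(P)$, and give $x,y$ distinct values that do not occur in it. Its constants must then appear in the same order on both sides. They cut it into constant-free equations that the pairs satisfy. Conversely, every constant-free equation that the pairs satisfy holds on $\mathrm{Rel}(P)$.

So the pairs fail to be a code exactly when some equation with two different words as its sides holds on $\mathrm{Rel}(P)$. Such an equation is not universally true, as assigning distinct fresh letters shows. Hence one exists exactly when the strongest conjunction contains one.

(b) Use one predicate per control state and one parameter in $\#^*$ per counter. An increment puts $\#\circ\alpha$ in the head, a reset puts $\varepsilon$ there, and a decrement puts $\#\circ\alpha$ in the premise. Let $Q$ collect the concatenation of all counters, over all control states.

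If the machine has finitely many reachable configurations, then $\mathrm{Rel}(Q)$ is finite and the strongest assertion defines it exactly. Otherwise, by Lemma II.1(1), that assertion holds on the whole family $\#^k$. The same lemma lets us distinguish the two cases by testing polynomial identities.

(c) Represent a counter by $|\alpha|-|\beta|$ with $\alpha,\beta\in\#^*$. An increment extends $\alpha$, and a reset empties both. A decrement extends $\beta$ under the guard $\neg(\alpha==\beta)$. Let $Q$ collect the concatenation of all the $\alpha$'s and that of all the $\beta$'s, and add the rule $Q(;\#\circ\alpha,\#\circ\beta)\Leftarrow Q(;\alpha,\beta)$.

If the sum of the counters is bounded by $B$, then $\bigvee_{j\le B}\alpha==\#^j\circ\beta$ holds on $\mathrm{Rel}(Q)$. So the strongest assertion is false at $(\varepsilon,\#)$.

Otherwise, for infinitely many $j$, the relation contains $(\#^{k+j},\#^k)$ for all large $k$. By equation (2), a polynomial in $I(\mathrm{Rel}(Q))$ restricts on $\#^*\times\#^*$ to a polynomial in $\xi_1,\xi_2$. This restriction vanishes on infinitely many lines $\xi_1=X^j\xi_2$, so it is zero. The strongest assertion is then true at $(\varepsilon,\#)$. ∎

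## VI. Conclusion

For linear definitions, the strongest positive quantifier-free assertion on sequence parameters can be computed from the rules. This covers lists, multilevel structures and single-pass list programs, and it recovers the word equation in Reynolds's invariant. The result needs disjunction, and it fails once rules may remove items from sequences or compare them.

Three questions remain open.

- Is the strongest assertion computable when a head may use a sequence variable twice? Our proof needs contexts to act linearly on tensors.
- Is it computable when the initial states are the solutions of an arbitrary system of word equations?
- What is the complexity of the problem? Our bounds involve iterated exponentials and do not give a practical algorithm.

## Appendix

*Proof of Lemma IV.1.* Let $\Sigma$ consist of $\mathbf{nil}$, $\#$ and the constants of the system.

*Unconstrained sequences.* Add the rules $\mathtt{any}(;\varepsilon)\Leftarrow\mathbf{emp}$ and $\mathtt{any}(;x\circ\alpha)\Leftarrow\mathtt{any}(;\alpha)$. Give each sequence variable that occurs in a head but in no premise its own premise $\mathtt{any}$.

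*Cells and guards.* A *type* for some program variables is an equivalence relation on those variables and $\Sigma$ that keeps distinct constants apart. We also read it as a conjunction of equalities and disequalities. Introduce a predicate $P^{\tau,A}$ for each type $\tau$ of the program parameters of $P$ and each set $A$ of $\tau$-classes. The set $A$ records allocated classes.

Take a rule and a type $\rho$ of its program variables that satisfies the guard. Annotate each premise $P_j$ by the type $\tau_j$ that $\rho$ induces and by some set $A_j$. List the $\rho$-classes of the addresses $e_1,\dots,e_l$ and of the members of $A_1,\dots,A_r$. If this list has no repetition and contains neither the class of $\mathbf{nil}$ nor that of $\#$, create a rule as follows:

- delete the guard and the cells;
- replace each program variable by a representative of its class, choosing a constant when there is one;
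- annotate the head by its induced type and by the listed classes that contain a head argument or a constant.

Every original derivation can be annotated in this way from the leaves upwards, because the listed addresses belong to disjoint parts of its heap. So the tuples of type $\tau$ in $\mathrm{Rel}(P)$ lie in $\bigcup_A\mathrm{Rel}(P^{\tau,A})$.

Conversely, take a derivation of $P^{\tau,A}$. Relabel it so that two values coincide, or a value lies in $\Sigma$, only when parameter passing forces this. The derivation is a tree, and adjacent nodes agree on the type of their shared parameters. So each node now realizes exactly its type $\rho$, and all the deleted guards hold.

If two deleted cells had the same address, that address would be a constant or would be passed from both up to their least common ancestor. The list at that node would then have a repetition. Hence the relabelled derivation is a derivation in the original system, of a tuple of type $\tau$.

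The given derivation is the image of the relabelled one under a map $D\to D$ fixing $\Sigma$. Such maps preserve equations between sequence terms with constants in $\Sigma$. So the tuples of type $\tau$ in $\mathrm{Rel}(P)$, and the set $\bigcup_A\mathrm{Rel}(P^{\tau,A})$, satisfy the same positive combinations of these equations.

*Reversal and length.* Replace each sequence parameter $w$ by three parameters holding $w$, $w^\dagger$ and $\langle w\rangle$. Push both operations down to the variables. If $\alpha$ occurs once in $t$, then $t$, $t^\dagger$ and $\langle t\rangle$ together use each of its three parameters once. The result is a grammar.

For each $\tau$, add a predicate $Q_\tau$ that collects the tuples of all the $P^{\tau,A}$. It turns program parameters into one-letter sequences and keeps only the components that $\Omega$ permits. Let $E_\tau$ be its strongest equational formula, read as an $\Omega$-assertion, and put

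$$\pi_P=\bigvee_\tau(\tau\wedge E_\tau).$$

This holds on $\mathrm{Rel}(P)$. Under $\tau$, every $\Omega$-assertion with constants in $\Sigma$ is equivalent to an equational formula in the components of $Q_\tau$. So $\pi_P$ entails every such assertion true on $\mathrm{Rel}(P)$.

*Other constants.* Let $\pi$ be any $\Omega$-assertion true on $\mathrm{Rel}(P)$, and let a tuple $T$ of type $\tau$ satisfy $\pi_P$. Transform $\pi$ in four steps.

1. Evaluate all tests between individual terms at $T$.
2. Push $\dagger$ and $\langle\cdot\rangle$ down to the variables.
3. If a constant outside $\Sigma$ is the value of a program parameter in $T$, replace it by that parameter. Let $C$ be the set of remaining constants outside $\Sigma$.
4. Replace an equation by false unless its two sides contain the same sequence of constants from $C$. If they do, replace it by the conjunction of the equations between the corresponding factors that these constants separate.

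The result $\pi'$ has constants in $\Sigma$, and $T$ satisfies $\pi$ if it satisfies $\pi'$.

Take any tuple of type $\tau$ in $\mathrm{Rel}(P)$. A permutation of $D$ fixing $\Sigma$ renames it so that its program parameters agree with $T$ and no letter of $C$ occurs in it. The renamed tuple is in $\mathrm{Rel}(P)$, so it satisfies $\pi$, and therefore $\pi'$. Since $\pi'$ is invariant under the permutation, the original tuple satisfies $\pi'$ too.

Thus $\neg\tau\vee\pi'$ is an assertion with constants in $\Sigma$ that holds on $\mathrm{Rel}(P)$. It follows from $\pi_P$, so $T$ satisfies $\pi'$ and hence $\pi$. ∎

*Proof of Corollary IV.2.* Call a cell *visited* once a pointer variable has pointed to it. Only visited cells are modified, and only their addresses or $\mathbf{nil}$ are written into `next` fields. So the unvisited cells of input $i$ form an unmodified suffix that contains no cut cell. The run so far does not depend on this suffix.

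Call input $i$ *open* until the program has seen its end, and represent its possibly empty unread suffix by a terminal symbol $o_i$. Introduce one predicate for each combination of a location, a set of open inputs, and a shape of the visited reachable heap with terminals $\mathbf{nil}$ and $o_i$. Its program parameters are the data variables and the data in the cut cells. Its sequence parameters are the contents of the segments and the prefixes of the inputs read so far.

The initial rules make each input either empty and closed, or open with one visited cell holding an arbitrary value. Each command is then described by finitely many linear rules.

- Data commands change only program parameters. Data tests are guards, and the shape decides pointer tests.
- When a `next` field is read, the segment leaving that cell is empty, because the program is single-pass. If the segment ends in $o_i$, one rule closes input $i$. Another creates a cut cell with an arbitrary value $x$ and appends $x$ to the $i$-th prefix. Otherwise the shape determines the result.
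- After a pointer command, unreachable segments are dropped. A cell that stops being a cut cell is merged with its neighbouring segments, giving contents $\beta\circ x\circ\beta'$.

No segment is ever split, since a new cut cell is either newly allocated or newly read. No segment is duplicated.

A final rule uses $\mathtt{two}$, for each open input $i$, to append the same arbitrary sequence to the $i$-th prefix and to the segment ending in $o_i$, if there is one. It then reads $o_i$ as $\mathbf{nil}$. Collecting the results for the given location and shape yields a predicate whose relation consists of exactly the required tuples. Theorem IV.1 applies to it. ∎
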